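\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\ZN{\mathbb{Z}}
\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\la{\lessapprox}

\title{Compressive Phase Retrieval without Masks or Grid:\\ Perturbed Point Clouds at Near-Atomic Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of $k$ point sources in $\RN^d$ from the intensity of their Fourier transform, with no mask, no reference and no grid. The sources may form any separated configuration, provided that each one receives a small random displacement. We prove that a polynomial-time algorithm recovers them from a frequency band that exceeds the inverse separation by only a polylogarithmic factor. The algorithm tolerates inverse-polynomial adversarial noise. For an object that fills a constant fraction of its box, it uses $k(\ln k)^{O(1)}$ intensities, whereas earlier guarantees without masks need on the order of $k^2$. It alternates two steps: it detects one new source at the edge of the unexplained autocorrelation, and it refits all sources found so far.
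\end{abstract}

\section{Introduction}

A detector behind an illuminated object records the intensity of the object's Fourier transform. It misses the phase, and it covers only a bounded band of frequencies. Often the object is a cloud of $k$ point sources, such as the atoms of a molecule. It then has $O(k)$ parameters, and one would like to find them efficiently from about that many intensities.

If phases are available, a bandwidth proportional to the inverse separation of the sources is sufficient \cite{CFG}, and in general it is necessary for stable recovery \cite{Moitra}. Masks can supply the missing phases. Yapar, Pohl and Boche \cite{YPB} use four masks to turn one nonzero signal entry into a reference, and so recover a $k$-sparse vector of length $n$ from $O(k\log n)$ intensities. Other modulated designs appear in \cite{PhaseCode} and, for sources off the grid, in \cite{Cho,BA}. The problem that motivates \cite{YPB}, however, is recovery from the plain diffraction pattern.

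For that problem, the known guarantees first resolve the $k(k-1)$ difference vectors that make up the autocorrelation. Prony-type methods do this with $2k^2-2k+2$ samples \cite{CEG} or $\frac32k(k-1)+1$ samples \cite{BP}; see also \cite{Baechler,BR}. On a grid of $n$ points, Jaganathan, Oymak and Hassibi recover random signals from $O(k^2\log n)$ samples, and they suggest that a nearly linear number might suffice \cite{JOH1}. With complete data, they reach sparsity $n^{1/2-\varepsilon}$ without noise and $n^{1/4-\varepsilon}$ with noise \cite{JOH2}. The same exponents appear in higher dimensions \cite{NW}. In the related periodic problem, stability has recently been studied \cite{ZZ}, but observed running times grow exponentially with the number of differences per resolution cell \cite{ELB}.

The present paper shows that, for a non-periodic object, the differences need not be resolved. We work in the setting of smoothed analysis \cite{ST}: an adversary chooses the configuration, and the sources are then slightly displaced. No assumption is made on the shape of the object or on how evenly it is filled. Lattices, shells, clusters and distant outliers are all allowed, and so are equal weights. For a compact object, recovery succeeds although an average resolution cell contains $k/(\ln k)^{O(1)}$ differences. The outermost sources take over the role of the reference entry in \cite{YPB}.

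Working inward from the edge of the autocorrelation is an old idea \cite{HQ,Fienup,SSL}. So is locating sources by superposing shifted copies of it \cite{Buerger,JOH2}. Growth from a seed also resembles spatially coupled compressed sensing \cite{KMSSZ}. The difficulty is that a recursion of this kind can multiply its error at each of $k$ steps. Our main technical result, Theorem~\ref{thm:refit}, shows that every partial reconstruction is already well conditioned, so the error can be reset after each step.

\section{Signal Model and Notations}

\paragraph*{Notations}
The dimension $d\ge1$ is fixed, and all constants may depend on it. We write $|\cdot|$ for the Euclidean norm and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. The \emph{height} of a vector is its first coordinate. Throughout, $N$ is a large size parameter and $\Lambda=\ln N$.

\paragraph*{Signal Model}
Let $s_1,\dots,s_k\in[0,D]^d$ be arbitrary \emph{sites} with $|s_i-s_j|\ge1$ for $i\ne j$. The signal consists of $k$ \emph{atoms},
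\[
 x=\sum_{j=1}^k x_j\,\delta_{t_j},\qquad t_j=s_j+\sigma Z_j ,
\]
where the $Z_j$ are independent standard Gaussian vectors. We assume $k,D\le N$ and $1/N\le\sigma\le1/\Lambda$. The weights are of one of two kinds.
\begin{itemize}
\item[(P)] The $x_j$ are arbitrary fixed numbers in $[1,\Lambda]$.
\item[(C)] $x_j=x_j^0+\zeta_j/N$. Here the $x_j^0$ are arbitrary fixed complex numbers with $1\le|x_j^0|\le\Lambda$, and the $\zeta_j$ are standard complex Gaussians, independent of each other and of the positions.
\end{itemize}

\paragraph*{Problem Statement}
Put $\widehat x(\omega)=\sum_jx_j\E^{-\I\omega\cdot t_j}$. Our compressive phase retrieval (CPR) problem is to find $x$ from
\begin{equation}\label{eq:data}
 m(\omega)=|\widehat x(\omega)|^2+\nu(\omega),\qquad \omega\in\tfrac{\pi}{2D}\ZN^d,\quad|\omega|\le\Omega ,
\end{equation}
where the noise is arbitrary subject to $|\nu(\omega)|\le\eta$. The data are unchanged by a translation, by a global phase, and by passing to the \emph{twin} $\sum_j\overline{x_j}\delta_{-t_j}$. An estimate with $k$ atoms has \emph{error at most $\delta$} if, after these operations and a renumbering, all its positions and weights are within $\delta$ of the true ones.

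\section{General Approach}

For an ordered pair $p=(i,j)$, put $y_p=t_i-t_j$ and $c_p=x_i\overline{x_j}$. Then $|\widehat x|^2$ is the Fourier transform of $\sum_pc_p\delta_{y_p}$. We call $y_p$ the \emph{peak} of $p$. The algorithm maintains a set $A$ of highest atoms and a set $B$ of lowest atoms, and it subtracts the pairs in $A\times B$. All other pairs, including the pairs $(i,i)$, are called \emph{unexplained}. There are two ingredients.
\begin{itemize}
\item[(i)] \emph{Detection.} The highest unexplained peaks are mostly isolated from the other unexplained peaks. They reveal the next atom.
\item[(ii)] \emph{Refitting.} The region free of unexplained peaks determines the atoms in $A\cup B$ stably, although their own peaks may overlap heavily there.
\end{itemize}

\begin{theorem}\label{thm:main}
For each $d\ge1$ there are a constant $C$ and a deterministic algorithm with the following property. Let $N\ge C$, $k\ge\Lambda^C$ and
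\[
 \Omega=\Lambda^C/\sigma,\qquad \eta\le N^{-2C}.
\]
For every choice of sites and weights, the following holds with probability at least $1-1/N$, for all noise bounded by $\eta$ and all $\varepsilon\in(0,\frac12)$. Given \eqref{eq:data} and $N,D,\sigma,\eta,\varepsilon$, the algorithm returns $x$ with error at most
\[
 N^C\eta+\varepsilon .
\]
It uses at most $N^C\ln(1/\varepsilon)$ arithmetic operations and evaluations of elementary functions.
\end{theorem}

\begin{remark}
For $\sigma=1/\Lambda$, the bandwidth is polylogarithmic in units of the inverse separation. If also $D=O(k^{1/d})$, we may take $N=\max(k,D)$. The number of measurements is then
\[
 M=O\big((D\Omega)^d\big)=k(\ln k)^{O(1)},
\]
and $O(\ln k)$ bits of each give inverse-polynomial accuracy. Up to logarithms this is optimal, because the positions alone have $d(k-1)$ degrees of freedom modulo translation.
\end{remark}

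\begin{remark}
The displacement cannot be dropped. For equispaced atoms on a line with generic complex weights, reflecting zeros of $\widehat x$ gives exponentially many signals with the same intensities.
\end{remark}

The proof is completed in Sec.~\ref{sec:alg}. We first fix conventions and units.

\paragraph*{Conventions}
Let $r=\lceil\Lambda^{c}\rceil$ for a large constant $c\ge3$. We may assume $k>10r$ and $D\ge2$. We write $u\la v$ if $u\le\Lambda^{O(1)}v$ with an exponent that does \emph{not} depend on $c$. Thus a factor $r^{-1/2}$ can absorb all losses hidden by $\la$.

The symbol $O_*(u)$ denotes a quantity bounded by $N^{O(1)}u$. A quantity is \emph{negligible} if it is $O_*(\E^{-\Lambda^2/4})$. It is \emph{small} if it is at most $N^{-C'}$ for a sufficiently large constant $C'$. We put
\[
 \eta_0=2\eta+\E^{-\Lambda^2/5},
\]
which is small. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $o(N^{-K})$ for every fixed $K$. Our bounds of this type are uniform, so $N^{O(1)}$ such events may be intersected.

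\paragraph*{Units}
Multiply all lengths by $\Delta=r^3/\sigma$, so that $\Lambda r^3\le\Delta\le Nr^3$. The sites are now $\Delta$-separated, the displacements have standard deviation $r^3$, and the box has side $L=D\Delta$. For large $C$, the data include all $\omega\in\frac{\pi}{2L}\ZN^d$ with $|\omega|\le3\Lambda^2$. We use only these.

Define two kernels and a grid by
\[
 g(y)=\E^{-\Lambda^2|y|^2},\qquad \phi(y)=\E^{\I\omega_0\cdot y}g(y),\quad \omega_0=2\Lambda^2\mathbf e_d,\qquad
 \Gamma=\Lambda^{-2}\ZN^d\cap[-2L,2L]^d .
\]
Both kernels and their derivatives are negligible for $|y|\ge1$. Their Fourier transforms are positive, and are negligible at distance $\Lambda^2$ or more from $0$ and $\omega_0$, respectively. For $\psi\in\{g,\phi\}$ let
\[
 P_\psi(y)=\sum_pc_p\,\psi(y-y_p),\qquad
 \widetilde P_\psi(y)=(4L)^{-d}\sum_{|\omega|\le3\Lambda^2}\widehat\psi(\omega)\,m(\omega)\,\E^{\I\omega\cdot y}.
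\]
Poisson summation gives
\begin{equation}\label{eq:maps}
 |\widetilde P_\psi-P_\psi|\le\eta_0\quad\text{on }\Gamma .
\end{equation}
Indeed, all peaks lie in $[-\frac32L,\frac32L]^d$, so the aliases are negligible. The omitted frequencies are negligible too. The noise contributes at most $\eta(4L)^{-d}\sum_\omega\widehat\psi(\omega)\le2\eta$.

\section{CPR -- Geometry of the Peaks}

We split the Gaussian displacement into two independent parts:
\[
 t_j=t_j^\circ+\Lambda^{-1}W_j\,\mathbf e_d ,\qquad W_j\sim\mathcal N(0,1).
\]
The last coordinate of the \emph{coarse position} $t_j^\circ$ has variance $r^6-\Lambda^{-2}$. Let $h_j$ and $h_j^\circ$ be the heights of $t_j$ and $t_j^\circ$, and let $y^\circ_{(i,j)}=t_i^\circ-t_j^\circ$.

For $d\ge2$, number the atoms by decreasing $h_j=h_j^\circ$. For $d=1$, number them by decreasing site. In both cases the numbering does not depend on the last coordinates of the displacements. The first $5r$ and the last $5r$ atoms are called \emph{outer}, and the others \emph{inner}. An \emph{interval} is a set of consecutive indices. A signed sum of positions is \emph{reduced} if no atom occurs in it with both signs.

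\begin{lemma}\label{lem:geom}
With probability $1-O(N^{-3})$ the following hold.
\begin{itemize}
\item[(a)] $|t_j-t_j^\circ|\le1$, $|t_j^\circ-s_j|\le\Delta/4$ and $\frac12\le|x_j|\le2\Lambda$ for all $j$.
\item[(b)] For integers $n_j$ with $0<\sum|n_j|\le8$, the height of $\sum n_jt_j$ has modulus at least $N^{-11}$.
\item[(c)] For every $h$, we have $\#\{j:h_j^\circ\ge h-100\}\le4\,\#\{j:h_j^\circ\ge h\}+\Lambda^3$. The same holds for the numbers $-h_j^\circ$.
\item[(d)] Let $I$ be an interval of length $r$, let $\ell\le3$ and let $y\in\RN^d$. Consider the reduced sums $\pm t^\circ_{j_1}\pm\dots\pm t^\circ_{j_\ell}$ in which at most one term is neither outer nor in $I$. The number of these within distance $50$ of $y$ is $\la1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds w.o.p.\ by Gaussian tail bounds. In (b) there are at most $(2k+1)^8$ combinations, and each height is Gaussian with variance at least $1$. A union bound applies.

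For $d=1$, part (c) follows from (a). For $d\ge2$, let $n(h)=\#\{j:h_j^\circ\ge h\}$ and $\mu(h)=\mathbb En(h)$. On $[-\Lambda,\Lambda]$, a shift by $101/r^3$ changes the standard Gaussian density by a factor of at most $\frac32$. Hence $\mu(h-101)\le\frac32\mu(h)+1$. By Bernstein's inequality, w.o.p.\ $|n(h)-\mu(h)|\le\mu(h)/4+\Lambda^2$ for all integers $|h|\le3L$. Rounding $h$ upward gives (c) for $|h|\le2L$, and other $h$ are trivial by (a). The argument for $-h_j^\circ$ is the same.

For (d), condition on the heights if $d\ge2$, so that the numbering is fixed. Fix $I$, $\ell$ and a unit lattice cube. Under (a), a sum can lie in the cube only if the corresponding sum of sites is within $\Delta$ of it. There are $O(r^{\ell-1})$ such sums: after the restricted terms are chosen, separation leaves $O(1)$ choices for the last one. Each lies in the cube with probability $O(r^{-3})$, because it is reduced. So the expected number in the cube is at most $1$.

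Sums on disjoint sets of atoms are independent. Therefore the probability that $s$ pairwise disjoint ones lie in the cube is at most $1/s!$, as in \cite{ET}. Only $N^{O(1)}$ cubes matter under (a). Thus w.o.p.\ no cube contains more than $\Lambda^2$ disjoint sums.

Let $V_\ell$ be the largest number of $\ell$-term sums in a cube, with $V_0=1$. Every sum in a cube shares an atom with a fixed maximal disjoint family in that cube. Deleting that term leaves a sum of the same type with $\ell-1$ terms, which lies in one of $O(\Lambda^2)$ cubes. Hence $V_\ell\le O(\Lambda^2)V_{\ell-1}$, and (d) follows.
\end{proof}

We work on this event from now on. By (a), distinct coarse positions are at least $\Delta/2$ apart, and both $h_j$ and $h^\circ_j$ decrease with $j$. Call a pair $p=(i,j)$ with $i\ne j$ \emph{crowded} if $|y_p^\circ-y_q^\circ|\le10$ for some pair $q\ne p$ that contains an outer atom.

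\begin{lemma}\label{lem:count}
Let $n\ge r$, and let $I$ be an interval of length at most $10n$.
\begin{itemize}
\item[(a)] For every $y$ and every choice of signs, the number of $(a,b)$ with $b\in I$, $a\ne b$ and $|\pm t_a^\circ\pm t_b^\circ-y|\le10$ is $\la n/r$.
\item[(b)] For every atom $a$, the number of $b\in I$ for which $(a,b)$ or $(b,a)$ is crowded is $\la n/r$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $I$ by $O(n/r)$ intervals of length $r$. Part (a) is then Lemma~\ref{lem:geom}(d) with $\ell=2$. If $(a,b)$ is crowded by $(i,j)$, then $t_b^\circ+t_i^\circ-t_j^\circ$ is within $10$ of $t_a^\circ$. This sum is reduced: by separation, $j=b$ would force $i=a$, and $j=i$ would force $a=b$. So Lemma~\ref{lem:geom}(d) applies with $\ell=3$. Finally, $(b,a)$ is crowded exactly when $(a,b)$ is.
\end{proof}

Let $A_0$ be the first $r$ atoms and $B_0$ the last $r$. Put $\alpha=h_r$ and $\beta=h_{k+1-r}$. Since $4r+\Lambda^3\le5r$, Lemma~\ref{lem:geom}(a,c) gives
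\begin{equation}\label{eq:inner}
 \beta+90<h_j<\alpha-90\qquad\text{for every inner atom } j .
\end{equation}
For $\tau\le\alpha-\beta$, define
\[
 A=\{i:h_i-\beta\ge\tau\}\supset A_0,\qquad B=\{j:\alpha-h_j\ge\tau\}\supset B_0 .
\]
If these sets are disjoint, we call $(A,B)$ a \emph{state} of level $\tau$. The \emph{scores} of a state are the numbers $h_i-\beta$ for $i\notin A$ and $\alpha-h_j$ for $j\notin B$. They are distinct by Lemma~\ref{lem:geom}(b). Let $\tau'<\tau$ be the largest score.

\begin{lemma}\label{lem:front}
In every state, $\tau'>90$. Every unexplained pair whose peak has height at least $\tau'-90$ contains an outer atom.
\end{lemma}

\begin{proof}
An inner atom exists, and it is missing from $A$ or from $B$. By \eqref{eq:inner}, its score exceeds $90$. Now suppose that $h_i-h_j\ge\tau'-90$. If $i\notin A$, then $h_j\le\beta+90$, so $j$ is outer. If $j\notin B$, then $h_i\ge\alpha-90$, so $i$ is outer.
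\end{proof}

\section{CPR -- Detection}

The next lemma reads off isolated peaks. It never reports a false peak, even where the autocorrelation is dense.

\begin{lemma}\label{lem:read}
Outside a further event of probability $O(N^{-3})$, the following holds for every state and for $A=B=\emptyset$. Let $F(y)=\sum_{p\notin A\times B}c_pg(y-y_p)$. Suppose that $|\widetilde F-F|\le\delta$ on $\Gamma$, where $\delta\ge\eta_0$ is small. From $\widetilde F$ and $\delta$ one can compute in polynomial time:
\begin{itemize}
\item[(a)] a set $\mathcal R\subset\Gamma$ that contains every grid point at distance more than $3$ from all unexplained peaks, and no point within distance $1$ of one;
\item[(b)] a list in which every entry is within $O_*(\delta)$ of $(c_p,y_p)$ for some unexplained $p=(i,j)$ with $i\neq j$. The list includes every unexplained pair whose peak has height at least $11$ and is more than $3$ away from all other unexplained peaks.
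\end{itemize}
\end{lemma}

\begin{proof}
Below, $p$ and $q$ range over the unexplained pairs. Put $g_p=g(\cdot-y_p)$ and $v_l=\Lambda^{-2}\mathbf e_l$. Then
\begin{equation}\label{eq:shift}
 g_p(y\pm v_l)=\exp\big(-\Lambda^{-2}\mp2(y-y_p)_l\big)\,g_p(y).
\end{equation}
It follows that
\begin{align*}
 T(y)&:=\sum_{l=1}^d\Big(\E^{2\Lambda^{-2}}F(y+v_l)F(y-v_l)-F(y)^2\Big)\\
 &=\sum_{\{p,q\}}c_pc_q\,g_p(y)g_q(y)\sum_{l=1}^d4\sinh^2\big((y_p-y_q)_l\big).
\end{align*}
We claim that, for a constant $C_0$ and all $y\in\Gamma$,
\begin{equation}\label{eq:nocancel}
 |F(y)|\ge N^{-C_0}\max_pg_p(y),\qquad
 |T(y)|\ge N^{-C_0}\max_{p,q}g_p(y)g_q(y)|y_p-y_q|^2 .
\end{equation}
In case (P) this is clear, since all terms are nonnegative.

In case (C), condition on the positions. Then $F(y)$ and $T(y)$ are polynomials in $\zeta,\overline\zeta$ of degrees $2$ and $4$. Every term contributes nonnegatively to their coefficients of top degree. By orthogonality of the complex Hermite polynomials, the $L^2$ norm of such a polynomial is at least each of these coefficients. So the two norms are at least $N^{-4}$ times the two maxima in \eqref{eq:nocancel}. The Carbery--Wright inequality \cite{CW} states that a nonzero real polynomial $Q$ of degree at most $4$ in independent standard Gaussians satisfies $\mathbb P(|Q|\le s\|Q\|_{L^2})=O(s^{1/4})$. Apply it to the real or imaginary part, whichever has the larger norm. A union bound over the $N^{O(1)}$ choices of $(A,B,y)$ proves the claim.

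Let $\mathcal Z=\{y\in\Gamma:|\widetilde F(y)|\ge\frac12N^{-C_0}\}$. The grid point nearest to an unexplained peak $y_p$ has $g_p\ge0.9$, so it lies in $\mathcal Z$. Conversely, every $y\in\mathcal Z$ has $\max_pg_p(y)\ge N^{-C_0-3}$, so it is within distance $1$ of an unexplained peak. For (a), take the grid points at distance more than $2$ from $\mathcal Z$.

For (b), compute $\widetilde T$ from $\widetilde F$. It differs from $T$ by at most $N^3\delta$ on $\mathcal Z$. Accept each $y\in\mathcal Z$ of height at least $10$ with $|\widetilde T(y)|\le N^4\delta$. For an accepted $y$, let $p$ maximize $g_p(y)$. Then $y_p\ne0$, and $|y_p-y_q|\ge N^{-11}$ for all $q\ne p$. By \eqref{eq:nocancel} and \eqref{eq:shift}, every other $g_q$ is $O_*(\delta)$ at $y$ and at the points $y+v_l$. Hence $\widetilde F=c_pg_p+O_*(\delta)$ at these points. Solving \eqref{eq:shift} gives $y_p$, and then $c_p$, with error $O_*(\delta)$.

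Finally, suppose that $y_p$ is isolated as in (b). At the nearest grid point every term of $T$ is negligible, because the Gaussian factors dominate $\sinh^2$. So that point is accepted.
\end{proof}

To pass from peaks to atoms, regard $t_1,\dots,t_k$ as formal independent symbols. Let $\mathcal T=\{t_1,\dots,t_k\}$ and $\mathcal D=\{t_i-t_j:i\ne j\}$.

\begin{lemma}\label{lem:comb}
Let $z$ be an integer combination of the symbols.
\begin{itemize}
\item[(a)] If $z+t_a\in\mathcal D$ for three different $a$, then $z\in-\mathcal T$. If $z-t_a\in\mathcal D$ for three different $a$, then $z\in\mathcal T$.
\item[(b)] If a three-element set $U_0\subset\mathcal D$ has five different translates inside $\mathcal D$, then $U_0\subset\pm(\mathcal T-t_j)$ for some sign and some $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $z=t_i-t_j-t_a$ with $i\ne j$. If $i=a$, we are done. Otherwise $z+t_{a'}\in\mathcal D$ forces $a'\in\{j,a\}$, which allows only two values. The second claim follows by negation.

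(b) Let $u$ be a difference of two distinct elements of $U_0$. It has five representations $(t_i-t_j)-(t_{i'}-t_{j'})$. If $u\notin\mathcal D$, nothing cancels in any of them. Then $u$ determines the multisets $\{i,j'\}$ and $\{j,i'\}$, which leaves at most four representations. Hence $u\in\mathcal D$.

If $u$, $u'$ and $u-u'$ all lie in $\mathcal D$, then $u$ and $u'$ share their positive or their negative symbol. Thus $U_0$ is a translate of $\pm\{t_a,t_{a'},t_{a''}\}$ for three different atoms. Part (a) identifies the translation.
\end{proof}

\section{CPR -- Refitting}

Consider $c_p\phi(\cdot-y_p)$ as a function of $(\log c_p,y_p)$. Its derivative in the direction $z=(\lambda,w)\in\CN\times\RN^d$ is
\[
 (J_pz)(y)=c_p\,\phi(y-y_p)\big(\lambda-\I\omega_0\cdot w+2\Lambda^2w\cdot(y-y_p)\big).
\]
Let $y_0$ be the grid point nearest to $y_p$. We have $|\phi(\cdot-y_p)|\ge\frac12$ at $y_0$ and at each $y_0+v_l$. The bracket changes by $2w_l$ between these two points. Therefore
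\begin{equation}\label{eq:single}
 |z|\la\max\{|(J_pz)(y)|:y\in\Gamma,\ |y-y_p|\le1\}.
\end{equation}
The following theorem extends this bound to all explained pairs together.

\begin{theorem}\label{thm:refit}
Outside a further event of probability $O(N^{-3})$, the following holds for every state $(A,B)$. Let $\mathcal R\subset\Gamma$ contain all grid points at distance more than $3$ from the unexplained peaks. Then, for all $u_a\in\CN\times\RN^d$, $a\in A\cup B$,
\[
 \max_{i\in A,\,j\in B}|u_i+u_j|\ \la\ \Big\|\sum_{i\in A,\,j\in B}J_{(i,j)}(u_i+u_j)\Big\|_{\ell_2(\mathcal R)} .
\]
\end{theorem}

\begin{remark}
The modulation in $\phi$ turns the fine displacements $W_j$ into random phases. These produce cancellation between overlapping peaks, even if all weights are equal. We exploit them through the next lemma, a standard iteration of a matrix concentration inequality in the manner of \cite{HP}.
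\end{remark}

\begin{lemma}\label{lem:chaos}
Let $(\xi_b,\xi_b')$, $b\le k$, be independent pairs of unimodular random variables with negligible means. Let $K_{aba'b'}$, with all indices at most $k$, be numbers of modulus at most $1$ that vanish for $b=b'$. Let $\kappa\ge1$ bound the operator norms of the four matrices obtained from $K$ with the row and column indices
\[
 a\,|\,ba'b',\qquad ab\,|\,a'b',\qquad ab'\,|\,a'b,\qquad abb'\,|\,a' .
\]
Then $G_{aa'}=\sum_{b,b'}\xi_b\xi'_{b'}K_{aba'b'}$ satisfies $\mathbb E(\|G\|-5\Lambda^4\kappa)_+\le\E^{-\Lambda^2/2}$.
\end{lemma}

\begin{proof}
Centering the variables changes $G$ negligibly. So assume that they are centered and bounded by $2$. For fixed $n_1\times n_2$ matrices $K_b$, let $v$ be at least the norms of the block row and the block column that they form. The matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} gives
\[
 \mathbb P\Big(\Big\|\sum_b\xi_bK_b\Big\|>s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2/2}{4v^2+2vs/3}\Big).
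\]
For $s=\Lambda^2v$, this is at most $(n_1+n_2)\E^{-0.7\Lambda^2}$.

For a set $S$ of atoms, let $G^S$ be the part of $G$ with $b\in S$ and $b'\notin S$. The two families of variables in $G^S$ are independent. Apply the inequality first in $\xi$. Then apply it in $\xi'$ to the resulting block row and block column. Exactly the four listed matrices appear. So $\|G^S\|\le\Lambda^4\kappa$, except with probability $O_*(\E^{-0.7\Lambda^2})$. Also, $\|G^S\|=O_*(1)$ always. Since $G$ is the average of $4G^S$ over all $S$, convexity proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refit}]
\emph{Step 1: a region that depends only on the coarse positions.}
Condition on the weights and the coarse positions. They determine the numbering, the crowded pairs and the counts in Lemma~\ref{lem:count}. The $W_j$ remain independent. Put $\tau_0=\lfloor\tau\rfloor$. By Lemmas~\ref{lem:geom}(a) and~\ref{lem:front}, every state has two properties:
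\begin{itemize}
\item all $(i,j)\in(A_0\times B)\cup(A\times B_0)$ satisfy $h_i^\circ-h_j^\circ\ge\tau_0-2$;
\item every unexplained $(i,j)$ with $h_i^\circ-h_j^\circ\ge\tau_0-20$ contains an outer atom.
\end{itemize}
There are $N^{O(1)}$ possible triples $(|A|,|B|,\tau_0)$. So it suffices to prove the bound w.o.p.\ for a fixed triple with these properties and with $A\cap B=\emptyset$. Define
\[
 \mathcal E=\{(i,j)\in A\times B:h_i^\circ-h_j^\circ\ge\tau_0-2\},\qquad
 \mathcal E^+=\{(i,j)\in A\times B:h_i^\circ-h_j^\circ\ge\tau_0-10\}.
\]
Let $n_a\ge r$ be the degree of the atom $a$ in the bipartite graph $\mathcal E$. The neighbours of $i\in A$ are the last $n_i$ atoms, and those of $j\in B$ are the first $n_j$. By Lemma~\ref{lem:geom}(c), the degree of $a$ in $\mathcal E^+$ is at most $5n_a$.

Let $\mathcal R^\circ$ be the set of grid points that have height at least $\tau_0-6$ and distance more than $5$ from $y_q^\circ$ for every unexplained $q$. Then $\mathcal R^\circ\subset\mathcal R$. Let $J_p^\circ z$ equal $J_pz$ on the points of $\mathcal R^\circ$ within distance $3$ of $y_p^\circ$, and zero elsewhere. Put
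\[
 z_{ij}=u_i+u_j,\qquad E=\sum_{p\in\mathcal E}|z_p|^2 .
\]
Since $z_{ij}=z_{ik}+z_{1j}-z_{1k}$, we have $|z_{ij}|\le3\sqrt E$ on $A\times B$. On $\mathcal R^\circ$, the sum in the theorem therefore differs from $\sum_{p\in\mathcal E^+}J_p^\circ z_p$ by a negligible multiple of $\sqrt E$. It remains to show
\begin{equation}\label{eq:goal}
 E\la\Big\|\sum_{p\in\mathcal E^+}J_p^\circ z_p\Big\|_2^2 .
\end{equation}

\emph{Step 2: a decomposition.}
A \emph{piece of size} $n\ge r$ is a function supported on a set $\mathcal F\subset\mathcal E^+$ and of the following form. One of the two sides, $A$ or $B$, is chosen. In each pair of $\mathcal F$, the atom $a$ on that side is the \emph{owner}, and the other atom $b$ is the \emph{partner}. All partners lie in one interval of length at most $10n$. The value on a pair is a vector $f_a$ that depends only on the owner, and
\begin{equation}\label{eq:piece}
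 n\sum_a|f_a|^2\le22E .
\end{equation}
We claim that, on $\mathcal E^+$, the function $z$ is a sum of $O(\Lambda^2)$ pieces. Their sets $\mathcal F$, sides and sizes depend on neither $u$ nor $W$.

Fix $n=2^sr\le|B|$ with $s\ge0$ an integer. Consider the pairs $(i,j)\in\mathcal E^+$ with $n\le n_i<2n$. Their atoms $j$ are among the last $10n$. Let $\bar u$ be the mean of $u_j$ over the last $n$ atoms, and write
\[
 z_{ij}=(u_i+\bar u)+(u_j-\bar u).
\]
The atoms $i\in A$ with $n_i\ge n$ form a set $\{1,\dots,i_*\}$ with $i_*\ge r$. For these, $u_i+\bar u$ is the mean of $n$ values $z_{ij}$ with $(i,j)\in\mathcal E$. Hence $n\sum_{i\le i_*}|u_i+\bar u|^2\le E$. So the first summand is a piece of size $n$ with owners in $A$.

For $j\in B$ among the last $10n$ atoms, put $n_j^*=\min(n_j,i_*)\ge r$. Then
\[
 \sum_jn_j^*|u_j-\bar u|^2\le2\sum_j\sum_{i\le n_j^*}\big(|z_{ij}|^2+|u_i+\bar u|^2\big)\le2E+20E .
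\]
In the pairs under consideration, $j$ occurs only with atoms $i\le\min(5n_j,i_*)\le5n_j^*$. Grouping the $j$ by $2^{s'}r\le n_j^*<2^{s'+1}r$ splits the second summand into $O(\Lambda)$ pieces with owners in $B$. This proves the claim.

\emph{Step 3: diagonal terms.}
By Lemma~\ref{lem:count}(b), an owner in a piece of size $n$ lies in $\la n/r$ crowded pairs of that piece. With \eqref{eq:piece}, this gives
\[
 \sum_{p\in\mathcal E\ \text{crowded}}|z_p|^2\la E/r .
\]
Let $p\in\mathcal E$ be uncrowded. By the second property in Step 1, no unexplained $y_q^\circ$ is within distance $10$ of $y_p^\circ$. So all grid points within distance $3$ of $y_p^\circ$ belong to $\mathcal R^\circ$. Now \eqref{eq:single} yields
\begin{equation}\label{eq:diag}
 E\la\sum_{p\in\mathcal E^+}\|J_p^\circ z_p\|_2^2 .
\end{equation}

\emph{Step 4: off-diagonal terms.}
Take two pieces, with sets $\mathcal F,\mathcal F'$ and sizes $n,n'$. Take two elements $\mathbf z,\mathbf z'$ of the standard real basis of $\CN\times\RN^d$. Define a matrix indexed by the owners:
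\[
 G_{aa'}=\sum\langle J_p^\circ\mathbf z,J_q^\circ\mathbf z'\rangle .
\]
The sum runs over $p\in\mathcal F$ with owner $a$ and $q\in\mathcal F'$ with owner $a'$, subject to $p\ne q$. Let $b,b'$ denote the partners. A term vanishes unless $|y_p^\circ-y_q^\circ|\le6$. In that case we call $(a,b,a',b')$ \emph{active}. By separation and $A\cap B=\emptyset$, the four atoms of an active quadruple are distinct, and any three determine the fourth.

We have $J_p\mathbf z=c_p\psi(\cdot-y_p)$, where $\psi$ is one of $\phi$, $\I\phi$, $-\partial_l\phi$. Here $\int|\widehat\psi|\la1$, and the part of the integral with $|\omega-\omega_0|>\Lambda^2$ is negligible. Insert the Fourier inversion formula in both factors. Up to a negligible error, $G$ becomes an integral, against a measure of total variation $\la1$, of the matrices
\[
 G^{\omega,\omega'}_{aa'}=\sum_{p\ne q}c_p\overline{c_q}\sum_y\E^{\I\omega\cdot(y-y_p)}\,\E^{-\I\omega'\cdot(y-y_q)},\qquad \omega_d,\ \omega'_d\ge\Lambda^2 .
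\]
The inner sum runs over the points of $\mathcal R^\circ$ within distance $3$ of both $y_p^\circ$ and $y^\circ_q$. There are $\la1$ such points, and they do not depend on $W$.

Each term thus depends on $W$ only through four phase factors, one for each atom. The factors of the owners multiply $G^{\omega,\omega'}$ by unitary diagonal matrices, and we drop them. The factors of the partners are $\xi_b=\E^{\pm\I\omega_dW_b/\Lambda}$ and $\xi'_{b'}=\E^{\pm\I\omega'_dW_{b'}/\Lambda}$. Their means are at most $\E^{-\Lambda^2/2}$. After division by a power of $\Lambda$, we are in the setting of Lemma~\ref{lem:chaos}, with $K$ supported on the active quadruples.

Lemma~\ref{lem:count}(a) bounds the number of nonzero entries in each row and column of the four matrices, up to $\la$, as follows:
\[
\begin{array}{c|cccc}
 & a\,|\,ba'b' & ab\,|\,a'b' & ab'\,|\,a'b & abb'\,|\,a'\\ \hline
\text{per row} & nn'/r & n'/r & n/r & 1\\
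\text{per column} & 1 & n/r & n'/r & nn'/r
\end{array}
\]
The squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. So we may take $\kappa\la\sqrt{nn'/r}$. Integrate the bound of Lemma~\ref{lem:chaos} over $\omega,\omega'$ and apply Markov's inequality. This gives $\|G\|\la\sqrt{nn'/r}$ w.o.p. The event does not depend on $u$.

Summing over pieces and basis vectors, and using \eqref{eq:piece}, we obtain
\[
 \Big|\sum_{p\ne q\in\mathcal E^+}\langle J_p^\circ z_p,J_q^\circ z_q\rangle\Big|\la E/\sqrt r .
\]
For large $c$, this and \eqref{eq:diag} imply \eqref{eq:goal}.
\end{proof}

\section{CPR -- Recovery Algorithm}\label{sec:alg}

We use the usual estimate for a Gauss--Newton step. Let a map between spaces of dimension $O_*(1)$ have first and second derivatives of size $O_*(1)$ within distance $1$ of $\theta$. Let its derivative at $\theta$ have least singular value at least $N^{-O(1)}$. Suppose that its value at $\theta$ is known with error $\gamma$, and that $\theta$ is known with small error $\delta$. Then solving the linearized least squares problem gives $\theta$ with error
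\begin{equation}\label{eq:GN}
 O_*(\gamma+\delta^2).
\end{equation}
Indeed, the true correction leaves a residual of that size. Moving from $\theta$ to its estimate at most halves the least singular value.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemmas~\ref{lem:geom} and~\ref{lem:read} and of Theorem~\ref{thm:refit}. Together they fail with probability $O(N^{-3})\le1/N$. The rest is deterministic.

The algorithm compares vectors and heights that are known with error $O_*(\eta_0)$. In each comparison, the true difference is a combination $\sum n_jt_j$ with $\sum|n_j|\le8$. By Lemma~\ref{lem:geom}(b), tolerance $N^{-12}$ decides correctly whether this combination is formally zero, and otherwise gives the sign of its height. We may therefore remove duplicates from the lists and reason with formal symbols.

\emph{Step 1: the seed.}
Apply Lemma~\ref{lem:read} to $\widetilde P_g$ with $A=B=\emptyset$. Let $\mathcal Q\subset\mathcal D$ be the set of listed peaks. For each three-element set $U_0\subset\mathcal Q$, compute
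\[
 V_0=\{v:U_0+v\subset\mathcal Q\}.
\]
Discard $U_0$ if $|V_0|<5$. Otherwise compute
\begin{align*}
 U&=\{u:u+v\in\mathcal Q\text{ for at least three }v\in V_0\},\\
 V&=\{v:u+v\in\mathcal Q\text{ for at least three }u\in U\}.
\end{align*}
By Lemma~\ref{lem:comb}, for some $j$ one of $U,V$ lies in $\mathcal T-t_j$ and the other in $t_j-\mathcal T$. Among the outcomes with $|U|,|V|\ge r$, select one that maximizes the sum of the $r$th largest heights in $U$ and $V$. This sum is at most $\alpha-\beta$. Equality holds exactly when the $r$ highest elements of the two sets represent $A_0$ and $B_0$.

Equality is attained. A peak from $A_0\times B_0$ has height at least $\alpha-\beta$. By \eqref{eq:inner}, every pair with a peak within distance $3$ of it contains an outer atom. So every uncrowded pair in $A_0\times B_0$ is listed. By Lemma~\ref{lem:count}(b), each row and each column of this $r\times r$ array has at most $r/10$ unlisted entries. Choose $U_0$ among the listed entries of column $k$. Then $V_0$ represents at least $0.7r$ atoms of $B_0$. Hence $U$ represents all of $A_0$, and $V$ all of $B_0$.

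The algorithm treats $U$ as the upper end. If it is the lower end, we replace $x$ by its twin in the analysis. This exchanges $A$ and $B$, leaves all peaks unchanged, and preserves the assumed conclusions.

We parametrize a state by
\[
 \theta_i=\big(\log(x_i/x_1),\,t_i-t_1\big)\quad(i\in A),\qquad
 \theta_j=\big(\log(x_1\overline{x_j}),\,t_1-t_j\big)\quad(j\in B),
\]
with logarithms taken modulo $2\pi\I$. Then $\theta_1=0$, and $\theta_i+\theta_j=(\log c_p,y_p)$ for $p=(i,j)$. The listed pairs form a connected graph of diameter at most $3$ on $A_0\cup B_0$. So we obtain the parameters of the state $(A_0,B_0)$ with error $O_*(\eta_0)\le\sqrt{\eta_0}$.

\emph{Step 2: growth.}
Suppose that the parameters of a state $(A,B)$ are known with error at most $\sqrt{\eta_0}$.

First we refit. Subtract the estimated pairs in $A\times B$ from $\widetilde P_g$. The result approximates $F$ with error $O_*(\sqrt{\eta_0})$, which is small. Lemma~\ref{lem:read}(a) supplies a set $\mathcal R$ on which the unexplained pairs contribute negligibly to $P_\phi$. Fit the explained pairs to $\widetilde P_\phi$ on $\mathcal R$ by one Gauss--Newton step, keeping $\theta_1=0$. Theorem~\ref{thm:refit} with $u_1=0$ gives the required singular value bound. By \eqref{eq:GN}, the new error is $O_*(\eta_0)$, with an exponent that is the same for all states.

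Next we detect. Subtract the refitted pairs from $\widetilde P_g$, and obtain a new list from Lemma~\ref{lem:read}(b). Find all $z$ such that $z+t_1-t_j$ is listed for at least three $j\in B_0$. By Lemma~\ref{lem:comb}(a), each has the form $t_i-t_1$. Here $i\notin A$, because only unexplained pairs are listed. The list gives $\theta_i$ and the score of $i$ with error $O_*(\eta_0)$. In the same way, use $A_0$ to find candidates for $B$. Select the candidate with the largest score.

The largest true score $\tau'$ occurs among the candidates. Say that $\tau'=h_i-\beta$; the other case is symmetric. The peaks of the pairs $(i,j)$ with $j\in B_0$ have height at least $\tau'>90$. At least $0.9r$ of these pairs are uncrowded. By Lemma~\ref{lem:front}, the uncrowded ones have no other unexplained peak within distance $3$. So they are listed, and the algorithm selects $i=|A|+1$.

If $i\notin B$, add it to $A$. This gives the state of level $\tau'$, with error $O_*(\eta_0)\le\sqrt{\eta_0}$, and we repeat Step 2. If $i\in B$, then $A\cup B$ contains all atoms, and we stop. This happens after at most $k$ rounds. At that point we know both $x_i/x_1$ and $x_1\overline{x_i}$, and hence $|x_1|$. Normalize $x$ by $t_1=0$ and $x_1>0$. All positions and weights are now known with error $O_*(\eta_0)$.

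\emph{Step 3: final refinement.}
It remains to remove the term $\E^{-\Lambda^2/5}$ in $\eta_0$. We show that the map from the normalized parameters to the noiseless data has a derivative with least singular value at least $N^{-O(1)}$.

Let $(\lambda_a,w_a)_{a\le k}$ be a unit variation of $(\log x_a,t_a)_{a\le k}$, with $\lambda_1$ real and $w_1=0$. Put $z_{ab}=(\lambda_a+\overline{\lambda_b},\,w_a-w_b)$. Let $\delta$ be the norm of the resulting variation of the data, plus $\E^{-\Lambda^2/5}$. The aliasing and truncation errors in \eqref{eq:maps} have negligible derivatives. Hence
\[
 \sum_pJ_pz_p=O_*(\delta)\quad\text{on }\Gamma ,
\]
where the sum runs over all pairs.

Theorem~\ref{thm:refit} for the last state gives $z_p=O_*(\delta)$ for all $p\in A\times B$. So the sum over the unexplained pairs alone is also $O_*(\delta)$. Step 2 ended with an isolated unexplained pair $(i,j)$ whose atoms lie on the same side, say in $B$. By \eqref{eq:single}, $z_{ij}=O_*(\delta)$. Therefore
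\[
 2\lambda_1=\overline{(\lambda_1+\overline{\lambda_i})}+(\lambda_1+\overline{\lambda_j})-(\lambda_i+\overline{\lambda_j})=O_*(\delta).
\]
If both atoms lie in $A$, the analogous identity bounds $\operatorname{Re}\lambda_k$, and then $z_{1k}$ bounds $\lambda_1$. The bounds on $z_{1b}$ for $b\in B$ and on $z_{ak}$ for $a\in A$ now show that the whole variation is $O_*(\delta)$. Thus $\delta\ge N^{-O(1)}$, which proves the singular value bound.

Run Gauss--Newton on the data themselves, starting from the output of Step 2. By \eqref{eq:GN}, an error $\delta$ becomes at most $\delta/2+O_*(\eta)$. After $O(\ln(1/\varepsilon))$ steps, the error is at most $O_*(\eta)+\varepsilon$. Returning to the original units only reduces it. Each step of the algorithm takes $N^{O(1)}$ operations, so the theorem follows for large $C$.
\end{proof}

\section{Discussion -- Outlook}

After a small random displacement, every separated cloud of point sources can be recovered stably and in polynomial time from one unmasked diffraction pattern. Up to logarithms, it is enough that the pattern resolves the sources. It need not resolve their differences. For compact objects, this gives the nearly linear measurement count that \cite{YPB} obtains with masks and a reference entry, together with an error bound.

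The result has several limits. The exponents are large and have not been optimized, and we make no claim about practical performance. The number of measurements is nearly linear in $k$ only if the object fills at least an inverse-polylogarithmic fraction of its box. The frequencies form a full low-pass set, so the question of \cite{JOH1} for uniformly random frequencies is not settled here. Finally, the proof uses the edge of the autocorrelation, and so it does not apply to periodic crystals.

It would be interesting to know whether a constant multiple of the inverse separation is a sufficient bandwidth. Another question is whether the independent displacements can be replaced by correlated ones, such as random torsion angles in a molecule with fixed bond lengths.

\end{document}
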